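# The Sampling Bias of Adversarially Trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) has been proposed as a remedy for the mismatch between the training and sampling stages of Diffusion Probabilistic Models (DPMs). However, the true denoiser need not minimize the AT objective, so even perfect training changes the sampler. We determine how large this change can be. Let $\rho$ be the ratio of the perturbation radius to the final noise level. For every distribution on $[-1,1]^d$, we prove that AT adds $O((\rho d)^{2/3}+\rho^2)$ to the KL error accumulated by the sampler. No smoothness is assumed, and $d$ can be replaced by an effective dimension. The bound is attained whenever $\rho$ exceeds a universal constant and the radius is at most $\sqrt d$. The bias also reaches the samples: for arbitrarily small radii, there are data on which every optimally trained model loses a well-separated component of mass $1/10$.

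## 1 Introduction

A DPM (Ho et al., 2020) learns to denoise corrupted data, but at sampling time it is applied to its own earlier outputs. Wang et al. (2025) approach this mismatch through distributionally robust optimization. They train the network against the worst input perturbation in a ball of radius $\eta$, and report clear gains in few-step sampling.

Their guarantee for the generated distribution (their Proposition 5) assumes that a robust loss has been made small. It does not say what happens at the minimum of the AT objective. For standard training the answer is classical: the minimizer is the posterior mean, and the sampler becomes exact as its steps are refined. We therefore ask:

> *If the AT problem is solved perfectly, how far is the resulting sampler from the true reverse process?*

Suppose sampling stops at noise level $\sigma$, and put $\rho=\eta/\sigma$. Translating the data by $\eta$ costs at most $\rho^2/2$ in KL divergence, in any dimension, and one might expect AT to cost about the same. It can cost much more. A high-dimensional distribution can reveal its structure in a long sequence of abrupt transitions, and the adversary can spend its whole budget on each in turn.

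Our contributions are as follows.

- We bound the bias by $C((\rho k)^{2/3}+\rho^2)$ for every bounded data distribution, where $k$ is an effective dimension (Theorem 1).
- We prove a matching lower bound on the accumulated KL error, which applies to every model that solves the AT problem (Theorem 2).
- We show that AT can remove a constant fraction of the data from the generated samples (Theorem 3). We also show that the term $(\rho k)^{2/3}$ is needed in Theorem 1 even when only the output distribution is measured (Proposition 3).

## 2 Related Work

**Mismatch and Robustness in DPM.** Ning et al. (2023) perturb the training inputs randomly, and Wang et al. (2025) do so adversarially. Convergence theory (Chen et al., 2023; Benton et al., 2024; Wainwright, 2026) bounds the sampling error in terms of the score error, which for AT is the unknown quantity. Closest to our question, Luo et al. (2026) show that a Wasserstein shift of the data has a cost quadratic in its radius. Their shift is applied before the noise and is shared by all noise levels. The AT adversary sees the noise and acts separately at each level, and the rate is different.

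**Robust Estimation.** Minimax mean square error estimation is well understood around Gaussian models (Nguyen et al., 2019; Fauß et al., 2020). For general laws, Polyanskiy and Wu (2016) prove Wasserstein continuity of the entropy after Gaussian smoothing. Our upper bound is modeled on the regularization estimate for gradient flows (Ambrosio et al., 2008, Chapter 4). For the Fisher information $\mathcal J$, that estimate reads $\mathcal J(\mu*\mathcal N(0,2tI))\le \mathcal J(\nu)+W_2^2(\mu,\nu)/t^2$. It does not apply directly, because Tweedie's formula, which links Fisher information to denoising, fails under attack.

**Phase Transitions in Denoising.** Abrupt drops of the denoising error are known for random codes (Merhav et al., 2010) and sparse priors (Niles-Weed and Zadik, 2020). The preprint *Distribution-Free Regularity Bounds for Diffusion Models* (2026) uses codebooks to exhibit Jacobians of order $d$ along exact trajectories. Our examples are built from such transitions. We have to control every nearly optimal robust denoiser, rather than the exact denoiser.

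## 3 Preliminary

The data $X\sim q$ are bounded in $\mathbb R^d$, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. The constants $c,C>0$ are universal and may change between lines.

**Diffusion Probabilistic Models.** We index noise levels by the signal-to-noise ratio $s=\bar\alpha/(1-\bar\alpha)$. Divided by $\sqrt{\bar\alpha}$, the noisy sample is
$$Y_s=X+Z/\sqrt s,\qquad Z\sim\mathcal N(0,I).$$
Let $m_s(y)=\mathbb E[X\mid Y_s=y]$ and $\operatorname{mmse}(s)=\|X-m_s(Y_s)\|^2$.

Fix $0<\sigma\le1$ and a grid $0=s_0<\dots<s_T=\sigma^{-2}$, with steps $h_i=s_{i+1}-s_i$ and $h=\max_ih_i$. A *model* is a family of continuous denoisers $D_i:\mathbb R^d\to\mathbb R^d$, with $D_0$ constant. Its sampler is
$$\Theta_0=0,\qquad \Theta_{i+1}=\Theta_i+h_iD_i(\Theta_i/s_i)+B_{s_{i+1}}-B_{s_i},\tag{1}$$
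where $B$ is a Brownian motion. Up to scaling, this is the sampler of Ho et al. (2020) with their posterior variance. The output $\Theta_T/s_T$ has law $p$, and the target is $q_\sigma=q*\mathcal N(0,\sigma^2I)$.

The true reverse chain is $\Theta_i^*=s_iX+B_{s_i}$. The *accumulated error* is
$$\mathcal K=D_{KL}\big(\operatorname{law}(\Theta^*_{0:T})\,\|\,\operatorname{law}(\Theta_{0:T})\big)\ \ge\ D_{KL}(q_\sigma\|p).$$
By the chain rule, $\mathcal K$ is the sum of the one-step divergences, called $L_t$ by Wang et al. (2025).

**Adversarial Training.** At level $s$, objective (14) of Wang et al. (2025) is
$$\mathbb E\sup_{|\delta|\le\eta}\Big|\epsilon\big(\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}Z+\delta\big)-Z-\frac{\delta}{\sqrt{1-\bar\alpha}}\Big|^2,$$
where $\epsilon$ is the noise predictor. With $D(y)=y-\epsilon(\sqrt{\bar\alpha}y)/\sqrt s$, this equals $s\,\mathcal L(D;s,r_s)$, where
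$$\mathcal L(D;s,r)=\mathbb E\sup_{|\delta|\le r}|D(Y_s+\delta)-X|^2,\qquad r_s=\eta\sqrt{1+1/s}.$$
Let $R(s,r)$ be the infimum of $\mathcal L(D;s,r)$ over continuous $D$. At $s=0$ we set $\mathcal L=\|D_0-X\|^2$ and $R=\operatorname{mmse}=\operatorname{Var}X$. The *training error* of a model is
$$\mathcal E=\frac12\sum_{i<T}h_i\varepsilon_i,\qquad \varepsilon_i=\mathcal L(D_i;s_i,r_{s_i})-R(s_i,r_{s_i}).$$
The levels decouple, so solving the AT problem with any positive weights means sending $\mathcal E$ to zero.

## 4 The Bias of Adversarial Training

In this section we first reduce the accumulated error to a question about estimation. We then answer that question for arbitrary data.

### 4.1 Where Does the Bias Come From?

**Proposition 1.** *Every model satisfies*
$$\frac12\sum_{i<T}h_i\|(D_i-m_{s_i})(Y_{s_i})\|^2\le\mathcal K\le\mathcal E+\frac h2\operatorname{Var}X+\frac12\int_0^{\sigma^{-2}}\big(R(s,r_s)-\operatorname{mmse}(s)\big)\,ds.$$

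Appendix A.1 gives the proof. Better training and finer grids remove the first two terms on the right, but they leave the integral unchanged.

### 4.2 An Upper Bound for Every Data Distribution

Near a phase transition, a small perturbation can raise the denoising error by an amount of order $\operatorname{Var}X$. The next proposition shows that the increase is much smaller on average over noise levels.

**Proposition 2.** *For all $s_*>0$ and $r\ge0$,*
$$\frac1{s_*}\int_{s_*/2}^{s_*}\big(R(s,r)-\operatorname{mmse}(s)\big)\,ds\le C\Big[\big(r\operatorname{mmse}(s_*/10)\big)^{2/3}+r^2\Big].$$

The proof, in Appendix A.2, adds fresh noise of relative variance $\lambda$ to the attacked input. On average this costs a fraction $O(\lambda)$ of the denoising error, and it limits the effect of the attack to $O(r^2/\lambda^2)$. Balancing the two gives the exponent $2/3$.

Define the *effective dimension*
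$$k=\sup_{s\ge0}\ \max(1,s)\operatorname{mmse}(s).$$
Since $\operatorname{mmse}(s)\le\min(\operatorname{Var}X,d/s)$, data in $[-1,1]^d$ have $k\le d$. Since $s\operatorname{mmse}(s)\le2I(X;Y_s)$, discrete data with entropy $H$ have $k\le\max(\operatorname{Var}X,2H)$.

**Theorem 1.** *For every bounded $q$, every grid and every model, with $\rho=\eta/\sigma$,*
$$D_{KL}(q_\sigma\|p)\le\mathcal K\le\mathcal E+\frac h2\operatorname{Var}X+C\big[(\rho k)^{2/3}+\rho^2\big].$$

We prove this in Appendix A.3. In particular, at a fixed final noise level the bias vanishes as $\eta\to0$, uniformly over data of bounded effective dimension.

## 5 Data on Which the Bias Is Large

### 5.1 Is the Exponent Optimal?

**Theorem 2.** *There are universal $c,\rho_0>0$ with the following property. For all $d\ge1$, $0<\sigma\le1$ and $\rho_0\sigma\le\eta\le\sqrt d$, there is a finitely supported $q$ on $[-1,1]^d$ such that, on every sufficiently fine grid, every model satisfies*
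$$\mathcal K+\mathcal E\ge c\big[(\rho d)^{2/3}+\rho^2\big].$$

The construction, in Appendix B.1, splits the coordinates into independent codes of length $n\approx(\rho d)^{2/3}$. Each code becomes decodable at its own noise level, and the adversary can delay this by about $\rho/\sqrt n$ in relative terms. There is room for about $\sqrt n/\rho$ codes, so the delays fill a constant fraction of the last stage of sampling.

For example, let the perturbation per coordinate be a fixed fraction $\beta\le1$ of the final noise, so that $\eta=\beta\sigma\sqrt d$. For large $d$, the worst-case bias is then $\Theta(\beta^{2/3})$ nats per dimension. A translation of the same size costs at most $\beta^2/2$ per dimension.

### 5.2 Does the Bias Reach the Samples?

An error along the trajectory could be harmless if the sampler later recovered. It need not recover. Consider the distribution on $\mathbb R^N$
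$$q^{N,w}=(1-w)\,\delta_0+\frac wN\sum_{i=1}^N\delta_{e_i},$$
whose atoms are at least distance $1$ apart. The set $\Omega=\{y:\max_iy_i>1/2\}$ contains the nonzero atoms.

**Theorem 3.** *Fix $0<\eta\le1/50$. Let $q=q^{N,1/10}$ and $\sigma^{-2}\ge32\log N$. Then $q_\sigma(\Omega)=1/10+o(1)$. However, on every sufficiently fine grid, every model satisfies*
$$p(\Omega)\le C\mathcal E/\eta^2+o(1).$$
*Here $o(1)\to0$ as $N\to\infty$, uniformly in $\sigma$ and in the model.*

The proof is in Appendix B.2. An optimal robust denoiser must be small on the whole perturbation ball around a noisy copy of $0$, except during a short range of noise levels. That range is too short for the sampler to leave the ball.

The last result, proved in Appendix B.3, shows that Theorem 1 keeps its order when it is viewed only as a bound on the output.

**Proposition 3.** *For every $\gamma\in(0,1)$ there are data distributions, parameters $\eta,\sigma$, grids and models, with $k/\rho^2$ arbitrarily large, such that*
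$$D_{KL}(q_\sigma\|p)\ge c\gamma^{1/3}(\rho k)^{2/3},\qquad \mathcal E+h\operatorname{Var}X+\rho^2\le\gamma\,D_{KL}(q_\sigma\|p).$$

## 6 Conclusion

For $\rho_0\sigma\le\eta\le\sqrt d$, the worst-case error accumulated by a perfectly adversarially trained DPM has order $(\rho d)^{2/3}+\rho^2$. The bias can also remove a constant part of the data distribution from the samples.

These results concern the population objective with an exact inner maximum, and the lower bounds use fine grids. They do not conflict with gains observed using a few ascent steps and a few sampling steps. We have not determined the sharp rate for $\rho<\rho_0$. Nor do we know whether the output divergence attains the rate when $\mathcal E\to0$, since Proposition 3 allows a small relative training error.

## Appendix A. Proofs in Section 4

An *attack* of radius $r$ is a random vector $\delta$ with $|\delta|\le r$, having any joint law with $(X,Y_s)$. We begin with a routine minimax argument.

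**Lemma 1.** *We have $R(s,r)=\sup_\delta\|X-\mathbb E[X\mid Y_s+\delta]\|^2$, where the supremum is over attacks of radius $r$. Moreover, $R$ is nonincreasing in $s$ and nondecreasing in $r$.*

*Proof.* The inequality "$\ge$" is immediate. The admissible laws of $(X,Y_s,\delta)$ form a convex, weakly compact set. For bounded continuous $D$, the risk $\mathbb E|D(Y_s+\delta)-X|^2$ is affine and continuous in this law. It is also convex and continuous in $D$ for the uniform norm. Sion's minimax theorem therefore exchanges the infimum and supremum.

For fixed $D$, the supremum is $\mathcal L(D;s,r)$ by measurable selection. For a fixed law, the infimum is the error of the conditional mean, since bounded continuous functions are dense in $L^2$. This proves "$\le$".

Adding independent Gaussian noise to $Y_s+\delta$ gives an attacked observation at a lower $s$, and cannot decrease the error. Monotonicity in $r$ is clear. ∎

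By Lemma 1, any Borel estimator can be used to bound $R$ from above.

### A.1 Proof of Proposition 1

Given $X$, the chains $\Theta^*$ and $\Theta$ have Gaussian transitions with equal covariances. Hence
$$\mathcal K+I(X;\Theta^*_{0:T})=\mathbb E\,D_{KL}\big(\operatorname{law}(\Theta^*_{0:T}\mid X)\,\|\,\operatorname{law}(\Theta_{0:T})\big)=\frac12\sum_ih_i\|D_i(Y_{s_i})-X\|^2.\tag{2}$$
The endpoint $\Theta_T^*$ is sufficient for $X$, so the mutual information equals $\frac12\int_0^{s_T}\operatorname{mmse}(s)\,ds$ (Guo et al., 2005).

For the lower bound, write $\|D_i-X\|^2=\|D_i-m_{s_i}\|^2+\operatorname{mmse}(s_i)$ and use that $\operatorname{mmse}$ is nonincreasing.

For the upper bound, use $\|D_i-X\|^2\le\varepsilon_i+R(s_i,r_{s_i})$. The function $s\mapsto R(s,r_s)$ is nonincreasing with values in $[0,\operatorname{Var}X]$. Its left Riemann sum therefore exceeds its integral by at most $h\operatorname{Var}X$. ∎

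### A.2 Proof of Proposition 2

We may assume $r>0$. We first work at $s=1$. Fix an attack $\delta$ of radius $r$ and a Brownian motion $B$ independent of $(X,Z,\delta)$. For $\theta\in[0,1]$ and $\tau>0$, put
$$W_\tau=X+Z+\theta\delta+B_\tau,\qquad v=1+\tau,\qquad \mu(\tau)=\operatorname{mmse}(1/v).$$
Let $f$ be the density of $W_\tau$, and $f^x$ its density given $X=x$. Define
$$U(y)=y+v\nabla\log f(y),\qquad A(x,y)=y-x+v\nabla\log f^x(y),\qquad V(y)=\mathbb E[\delta\mid W_\tau=y].$$
These fields are evaluated at $(X,W_\tau)$, with a subscript $\tau$ when needed. The field $U$ is Tweedie's estimator, and $A$ measures how far the noise is from Gaussian. Set
$$G(\theta,\tau)=\|U-X\|^2,\qquad F(\theta,\tau)=\|X\|^2+2\theta\langle X,\delta\rangle-\|U\|^2.$$

Every derivative of $f$ or $fV$ in $(y,\theta,\tau)$, divided by $f$, is a conditional expectation of a polynomial in $(B_\tau,\delta)$. These ratios have moments of all orders, locally uniformly in $(\theta,\tau)$. The same holds given $X$. This justifies the differentiations and integrations by parts below, and shows that $F$ is $C^1$.

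**Lemma 2.** *For $0<\tau<\tau'$, the following hold.*

1. $F(0,\tau)=\mu(\tau)$ *and* $G=F+2\langle A,U-X\rangle$.
2. $F(\theta,\tau')-F(\theta,\tau)=\|U_\tau-U_{\tau'}\|^2$ *and* $\mathbb E[A_\tau\mid X,W_{\tau'}]=A_{\tau'}$.
3. $\|A_\tau\|\le2vr/\tau$.
4. *For each $\theta$, we have $\int_0^\infty\|\nabla V\|^2d\tau\le r^2$. For every $\kappa>0$,*
$$|\partial_\theta F|\le\kappa\,\partial_\tau F+\frac{v^2}{\kappa}\|\nabla V\|^2+2r\sqrt G.\tag{3}$$

*Proof.* (1) Averaging $\nabla f^x$ over $x$ gives $\mathbb E[X+A\mid W_\tau]=U$. A score has mean zero, so $\mathbb E[A\mid X]=\theta\,\mathbb E[\delta\mid X]$. Therefore
$$\langle A,U\rangle=\|U\|^2-\langle X,U\rangle,\qquad\langle A,X\rangle=\theta\langle X,\delta\rangle,$$
which gives the formula for $G$. At $\theta=0$ we have $A=0$ and $U=\mathbb E[X\mid W_\tau]$.

(2) Let $\varphi_\tau$ be the density of $B_\tau$. Then $fU=\mathbb E[W_0\,\varphi_\tau(\cdot-W_0)]+\nabla f$, so $fU$ evolves in $\tau$ by the heat semigroup. So do $f^xA$ and $fV$. Bayes' rule now gives $\mathbb E[U_\tau\mid W_{\tau'}]=U_{\tau'}$ and the statement about $A$. Orthogonality gives the statement about $F$.

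(3) Let $H(\tau)=\mathbb E\,D_{KL}(f^X\|\mathcal N(X,vI))$. Joint convexity of the divergence, mixing over $(Z,\delta)$ given $X$, yields $H(\tau)\le r^2/(2\tau)$. Both densities solve the heat equation, so de Bruijn's identity gives $H'=-\|A\|^2/(2v^2)$. By part 2, $\|A_\tau\|$ is nonincreasing. Integrating over $[\tau/2,\tau]$ gives
$$\frac\tau2\cdot\frac{\|A_\tau\|^2}{2v^2}\le H(\tau/2)\le\frac{r^2}\tau.$$

(4) If $f$ and $fg$ solve the heat equation, then $(\partial_\tau-\frac12\Delta)(f|g|^2)=-f|\nabla g|^2$. Thus
$$\partial_\tau F=\|\nabla U\|^2,\qquad \partial_\tau\|V\|^2=-\|\nabla V\|^2.$$
Since $|V|\le r$, the integral bound follows.

Next let $S=\nabla\log f$. We have $\partial_\theta f=-\operatorname{div}(fV)$, and $\nabla S$ is symmetric. Hence
$$\partial_\theta\|S\|^2=-\int(2\operatorname{div}S+|S|^2)\,\partial_\theta f=-2\sum_{i,j}\int V_j\,\partial_i(f\,\partial_iS_j)=2\langle\nabla V,\nabla S\rangle.$$
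Combine this with
$$\|U\|^2=\|W_\tau\|^2-2vd+v^2\|S\|^2,\qquad v\nabla S=\nabla U-I,\qquad \mathbb E\operatorname{div}V=-\langle\delta,S\rangle.$$
We obtain
$$\partial_\theta F=2\langle\delta,X-U\rangle-2v\langle\nabla V,\nabla U\rangle.$$
The Cauchy–Schwarz and Young inequalities give (3). ∎

Inequality (3) lets us trade a stronger attack against additional noise. We integrate it along lines in the $(\theta,\tau)$ plane.

**Lemma 3.** *For $s>0$ and $\lambda=2^{-n}$ with integer $n\ge0$,*
$$R(s,r)-\operatorname{mmse}(s)\le C\Big[\frac{r^2}{\lambda^2}+\lambda\operatorname{mmse}\Big(\frac s7\Big)+\sum_{j=0}^n2^{-3j/2}\Big(\operatorname{mmse}\Big(\frac{s}{1+2^{j+2}\lambda}\Big)-\operatorname{mmse}(s)\Big)\Big].$$

*Proof.* Multiplying $X$ and $r$ by $\sqrt s$ reduces the claim to $s=1$. Put $\Lambda=\mu(6)+r^2$.

*Step 1: a rough bound on $G$.* Lemma 2(1) implies $G\le2F+4\|A\|^2$. For $\tau\in[4,6]$, it follows that
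$$2r\sqrt G\le G/2+2r^2\le F+15r^2.$$
Fix $\theta_1\in[0,1]$ and $u\in[4,5]$. Along the line $\tau=u+\theta_1-\theta$, for $0\le\theta\le\theta_1$, inequality (3) with $\kappa=1$ gives
$$\frac{dF}{d\theta}\le F+15r^2+49\|\nabla V\|^2.$$
By Grönwall's inequality and monotonicity in $\tau$,
$$F(\theta_1,4)\le3\Big(\mu(6)+15r^2+49\int_0^{\theta_1}\|\nabla V\|^2(\theta,u+\theta_1-\theta)\,d\theta\Big).$$
The average of the last integral over $u$ is at most $r^2$. Thus $F\le C\Lambda$ whenever $\tau\le4$, and so
$$\sqrt{G(\theta,\tau)}\le C\big(\sqrt\Lambda+r/\tau\big)\qquad(0<\tau\le4).\tag{4}$$

*Step 2: two-sided bounds on $F$.* For $0<\ell\le1$, put $E_\ell=r^2/\ell^2+r\sqrt\Lambda$. By (4), we have $2r\sqrt G\le CE_\ell$ for $\tau\in[\ell/2,4\ell]$.

Integrate (3) with $\kappa=\ell$ along $\tau=u+\ell(1-\theta)$, and average over $u\in[2\ell,3\ell]$. The term involving $\nabla V$ contributes at most $Cr^2/\ell^2$. Therefore
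$$F(1,\ell)\le F(1,2\ell)\le\mu(4\ell)+CE_\ell.\tag{5}$$
Now take $\kappa=\ell/4$ and the line $\tau=u-\ell(1-\theta)/4$, along which (3) bounds $dF/d\theta$ from below. Averaging over $u\in[3\ell/4,\ell]$ gives $F(1,\ell)\ge\mu(0)-CE_\ell$. By Lemma 2(2), at $\theta=1$,
$$\|U_\ell-U_{2\ell}\|^2\le\mu(4\ell)-\mu(0)+CE_\ell.\tag{6}$$

*Step 3: from $F$ to $G$.* Take $\theta=1$ and $\ell_j=2^j\lambda$. Lemma 2(2) gives $\langle A_\ell,U_{2\ell}-X\rangle=\langle A_{2\ell},U_{2\ell}-X\rangle$. Telescoping in Lemma 2(1),
$$G(1,\lambda)=F(1,\lambda)+2\sum_{j<n}\langle A_{\ell_j},U_{\ell_j}-U_{2\ell_j}\rangle+2\langle A_1,U_1-X\rangle.$$
The last term is at most $Cr\sqrt\Lambda$, by Lemma 2(3) and (4). The $j$th inner product is at most
$$\frac{4r}{2^j\lambda}\|U_{\ell_j}-U_{2\ell_j}\|\le2\cdot2^{-j/2}\frac{r^2}{\lambda^2}+2\cdot2^{-3j/2}\|U_{\ell_j}-U_{2\ell_j}\|^2.$$
Insert (5) and (6), and use $r\sqrt\Lambda\le\lambda\mu(6)+2r^2/\lambda^2$. This bounds $G(1,\lambda)-\mu(0)$ by the right side of the lemma.

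Finally, $U_\lambda$ depends only on $Y_1+\delta$ and independent noise. Hence $\|X-\mathbb E[X\mid Y_1+\delta]\|^2\le G(1,\lambda)$. Lemma 1 completes the proof. ∎

To prove Proposition 2, put $M=\operatorname{mmse}(s_*/10)$. For $0\le x\le4$, a change of variables gives
$$\int_{s_*/2}^{s_*}\Big(\operatorname{mmse}\Big(\frac s{1+x}\Big)-\operatorname{mmse}(s)\Big)\frac{ds}s\le\int_{s_*/(2+2x)}^{s_*/2}\operatorname{mmse}(s)\frac{ds}s\le xM.$$
Integrate Lemma 3, using $ds/s_*\le ds/s$ and $\sum_j2^{-3j/2}2^{j+2}<\infty$. The left side of Proposition 2 is then at most $C(r^2/\lambda^2+\lambda M)$. Choose $\lambda$ within a factor of two of $\min\{1,(r^2/M)^{1/3}\}$. ∎

### A.3 Proof of Theorem 1

Split the integral in Proposition 1 into intervals $[s_*/2,s_*]$ with $s_*=2^{-j}\sigma^{-2}$, $j\ge0$. Apply Proposition 2 on each.

If $s_*\ge1$, then $r_s^2\le3\eta^2$ and $\operatorname{mmse}(s_*/10)\le10k/s_*$. The interval contributes at most $C[s_*^{1/3}(\eta k)^{2/3}+s_*\eta^2]$. These terms sum to at most $C[(\rho k)^{2/3}+\rho^2]$.

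If $s_*<1$, then $r_s^2\le3\eta^2/s_*$ and $\operatorname{mmse}\le R\le k$. The contribution is at most
$$C\min\{ks_*,\ (\eta ks_*)^{2/3}+\eta^2\}\le C(\eta ks_*)^{2/3},$$
because $\min(a,b)\le a^{2/3}b^{1/3}$. These terms sum to at most $C(\eta k)^{2/3}$, and $\eta\le\rho$. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Theorem 2

Let $I(t)$ and $\psi(t)=2I'(t)$ be the mutual information and the mmse of a single uniform sign at signal-to-noise ratio $t$. Put $c_0=\psi(1)\in(0,1)$. The posterior mean for the uniform law on $\{\pm1\}^n$ is $g_t(y)=\tanh(ty)$, applied coordinatewise. By symmetry, $g_t$ has risk $n\psi(t)$ under every law on $\{\pm1\}^n$. For such a law, write
$$a(t)=\|(m_t-g_t)(Y_t)\|^2=n\psi(t)-\operatorname{mmse}(t).$$

**Lemma 4.** *For $n\ge1$, $t_*\in[1/2,1]$ and $r\ge0$, there is a law on $\{\pm1\}^n$ with*
$$\int_0^{t_*}a(t)\,dt+\int_{t_*}^1\operatorname{mmse}(t)\,dt+\int_{\min\{1,\,t_*+8r/(c_0\sqrt n)\}}^1R(t,r)\,dt\le C\sqrt n.$$

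*Proof.* Draw $N=\lceil e^{nI(t_*)}\rceil$ independent uniform codewords, and let $X$ be a uniformly chosen one. It suffices to bound the three integrals on average over the codebook. Let
$$\iota_t(x,y)=\sum_{l=1}^n\big(tx_ly_l-\log\cosh(ty_l)\big).$$
For uniform $x$ and fixed $y$, the mean of $e^{\iota_t(x,y)}$ is $1$. For fixed $x$ and $t\le1$, the variable $\iota_t(x,x+Z/\sqrt t)$ has mean $nI(t)$ and is $2\sqrt n$-Lipschitz in $Z$.

By the mismatched estimation formula (Verdú, 2010), the first integral is twice the divergence of the law of $Y_{t_*}$ from its law under uniform input. Apply Jensen's inequality to the codewords that were not chosen, as in Hou and Kramer (2013). The average divergence is at most
$$\mathbb E\log\big(1+e^{\iota_{t_*}(X,Y_{t_*})}/N\big)\le\log2+2\sqrt n.$$

For $t_*<t\le1$, put $\Gamma=n(I(t)-I(t_*))\ge c_0n(t-t_*)/2$. Consider the event that $\iota_t(X,Y_t)\ge nI(t)-\Gamma/4$ while every other codeword $x'$ has $\iota_t(x',Y_t)<nI(t_*)+\Gamma/4$. By Gaussian concentration and Markov's inequality, it fails with probability at most $e^{-\Gamma^2/(128n)}+e^{-\Gamma/4}$.

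An attack changes $\iota_t(x,y)-\iota_t(x',y)=t(x-x')\cdot y$ by at most $2r\sqrt n$. So on this event, maximizing $\iota_t$ recovers $X$ under every attack, provided $\Gamma\ge4r\sqrt n$. That condition holds throughout the third integral. The loss is always at most $4n$, and the failure probability integrates in $t$ to at most $C/\sqrt n$. This bounds the third integral, and the case $r=0$ bounds the second. ∎

Let $c_1$ be a small universal constant.

**Case 1: $\rho_0\le\rho\le c_1\sqrt d$.** We construct data $\sigma X$ and work with $X$ at signal-to-noise ratio $t=\sigma^2s$. This scaling leaves $\mathcal K$ and $\mathcal E$ unchanged. For $t\in[1/2,1]$, the scaled radius lies in $[\rho,2\rho]$. Put
$$n=\lfloor(\rho d)^{2/3}\rfloor,\qquad\Delta=\frac{16\rho}{c_0\sqrt n},\qquad J=\Big\lfloor\frac1{2\Delta}\Big\rfloor,\qquad\omega=\frac{\rho}{4\sqrt n}<\Delta.$$
For small $c_1$ we have $\Delta\le1/2$, so $J\omega\ge c_0/256$. Also $Jn\le n^{3/2}/\rho\le d$.

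Let $X$ consist of independent blocks $X^1,\dots,X^J$, padded with zeros. Block $j$ is given by Lemma 4 with $r=2\rho$ and threshold $t_j=1/2+(j-1)\Delta$. Superscripts refer to blocks.

Fix a grid point $t\in[t_j,t_j+\omega]$, with denoiser $D$ and excess loss $\varepsilon$. Put $t'=t-\omega$. Form $Y^\circ$ from $Y_t$ by replacing block $j$ with
$$\sqrt{t'/t}\,X^j+Z^j/\sqrt t=\sqrt{t'/t}\;Y^j_{t'}.$$
Then $|Y^\circ-Y_t|\le\omega\sqrt n/t\le\rho/2$. Let $M=\mathbb E[X\mid Y^\circ]$.

Given $Y^\circ$, draw $\tilde Y$ from the conditional law of $Y_t$, independently of $(X,Y_t)$. Then $|\tilde Y-Y_t|\le\rho$, and $(Y^\circ,\tilde Y)$ has the same law as $(Y^\circ,Y_t)$. This attack gives
$$\mathcal L(D)\ge\|X-D(\tilde Y)\|^2=\|X-M\|^2+\|M-D(Y_t)\|^2.\tag{7}$$

For comparison, use nearly optimal robust denoisers on blocks $i<j$, the map $\tanh(\sqrt{tt'}\,y)$ on block $j$, and $g_t$ on blocks $i>j$. Output zero on the padding. On blocks $i\ge j$, this estimator is $1$-Lipschitz and its error has norm at most $2\sqrt d$. Any attacked input is within $5\rho/2$ of $Y^\circ$. Therefore
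$$R\le\|X-M\|^2+\Xi(t)+10\rho\sqrt d,\qquad \Xi(t)=\sum_{i<j}R^i(t,2\rho)+a^j(t')+\sum_{i>j}a^i(t).$$
Together with (7), this gives $\|M-D(Y_t)\|^2\le\varepsilon+\Xi(t)+10\rho\sqrt d$.

On the other hand,
$$c_0n-a^j(t')\le\|X^j-M^j\|^2\le2\operatorname{mmse}^j(t)+2\|(D-m_t)(Y_t)\|^2+2\|M-D(Y_t)\|^2.$$
It follows that
$$\|(D-m_t)(Y_t)\|^2+\varepsilon\ge\frac{c_0n}2-\frac32\Xi(t)-\operatorname{mmse}^j(t)-10\rho\sqrt d.\tag{8}$$

Integrate the right side over the $J$ disjoint windows $[t_j,t_j+\omega]$.

- The first term gives at least $c_0^2n/512$.
- Each $R^i$, $a^i$ and $\operatorname{mmse}^i$ is used only within its range in Lemma 4, and each argument occurs at most twice. These terms total at most $CJ\sqrt n\le Cn/\rho$.
- The last term gives at most $10\rho\sqrt d\le20c_1^{1/3}n$.

For large $\rho_0$ and small $c_1$, the integral is at least $cn$. The right side of (8) does not depend on the model. On each window it is a linear combination of bounded monotone functions, so its Riemann sums converge. Proposition 1 now gives $\mathcal K+\mathcal E\ge cn$ on all fine grids. Since $\rho^2\le(\rho d)^{2/3}$ here, the claim follows.

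**Case 2: $\rho\ge\max(\rho_0,c_1\sqrt d)$.** Let $X$ be uniform on $\{\pm x\}\subset[-1,1]^d$, with $|x|=\eta/2$. Let $X'$ be an independent copy. The attack $X'-X$ produces an observation that has the law of $Y_s$ and is independent of $X$. Hence $\mathcal L(D_i)\ge|x|^2+\|D_i(Y_{s_i})\|^2$, while $R\le|x|^2$.

So $\|D_i(Y_{s_i})\|^2\le\varepsilon_i$, and $\|D_i(Y_{s_i})-X\|^2\ge\eta^2/8-\varepsilon_i$. By (2),
$$\mathcal K+\mathcal E\ge\rho^2/16-\log2.$$
This suffices, since $\rho\ge\rho_0$ and $(\rho d)^{2/3}\le c_1^{-4/3}\rho^2$. ∎

### B.2 Proof of Theorem 3

Write $b=\sqrt{2\log N/s}$, the typical size of the largest noise coordinate. For a denoiser $D$ and radius $r$, let
$$\xi=\sup_{|\delta|\le r}|D(Z/\sqrt s+\delta)|,$$
with $\xi=|D_0|$ at $s=0$. The atom at $0$ contributes $(1-w)\mathbb E\xi^2$ to the AT loss.

**Lemma 5.** *Let $X\sim q^{N,w}$ with $w\le1/2$, and let $0\le\eta<1/2$ and $r\ge\eta$. There are continuous functions $\nu_N,\zeta_N$ of $s$, with values in $[0,1]$, such that:*

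1. *With $Y^\circ=(1-\eta)X+Z/\sqrt s$, we have $\|\mathbb E[X\mid Y^\circ]\|^2\le\nu_N$. Moreover, $\nu_N\to0$ for fixed $b>1-\eta$, and $\nu_N\le N^{-1/2}$ for $b\ge2$.*
2. *Every $D$ satisfies $\mathcal L(D;s,r)\ge w(1-w)+(1-w)\mathbb E(\xi-w)^2-\zeta_N$. Moreover, $\zeta_N\to0$ for fixed $b>1-2\eta$.*

*Proof.* (1) Let $M=\mathbb E[X\mid Y^\circ]$ and $s'=(1-\eta)^2s$. Symmetry and Bayes' rule give
$$\|M\|^2=w\,\mathbb E[M_1\mid X=e_1]\le\mathbb E\min\big\{1,\ e^{s'/2+\sqrt{s'}Z_1}/N\big\}=:\nu_N.$$
For fixed $b>1-\eta$, the ratio tends to zero in probability. Also $\nu_N\le e^s/N$, which gives the bound for $b\ge2$.

(2) Let $i$ be a uniform index and $Z'$ another standard Gaussian vector. Let $\zeta_N$ be the total variation distance between $(1-2\eta)e_i+Z/\sqrt s$ and $Z'/\sqrt s$. With $s''=(1-2\eta)^2s$, the likelihood ratio is $L=\frac1N\sum_le^{\sqrt{s''}Z'_l-s''/2}$.

Independent centered variables satisfy $\mathbb E|\sum_l\chi_l|^a\le2\sum_l\mathbb E|\chi_l|^a$ for $1<a\le2$ (von Bahr and Esseen, 1965). Hence
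$$\mathbb E|L-1|^a\le C\big(e^{as''/2}/N\big)^{a-1}.$$
For fixed $b>1-2\eta$ and $a$ close to $1$, this tends to zero.

Couple the two vectors so that they agree with probability $1-\zeta_N$. When they agree, $e_i+Z/\sqrt s$ and $Z'/\sqrt s$ are $2\eta$ apart, so their midpoint lies in both perturbation balls. The loss at $e_i$ is then at least $(1-\xi)_+^2$, with $\xi$ computed from $Z'$. Thus
$$\mathcal L\ge\mathbb E\big[(1-w)\xi^2+w(1-\xi)_+^2\big]-\zeta_N.$$
The function in brackets is $2(1-w)$-strongly convex, with minimum $w(1-w)$ at $\xi=w$. ∎

Now take $w=1/10$, $0<\eta\le1/50$ and $r=r_s$. Define
$$\bar\xi(s)=\begin{cases}1,&1-\sqrt2\eta\le b\le1-\eta,\\ w,&1-2\eta\le b<1-\sqrt2\eta,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 6.** *A denoiser with excess loss $\varepsilon$ at level $s$ satisfies*
$$\mathbb E(\xi-\bar\xi(s))_+^2\le C\varepsilon+\kappa_N(s).$$
*Here $\kappa_N$ is piecewise continuous, does not depend on the denoiser, and satisfies $\int_0^\infty\kappa_N(s)\frac{ds}{1+s}\to0$.*

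*Proof.* We treat four ranges of $b$.

*(i) $b>1-\eta$, including $s=0$.* The zero denoiser gives $R\le w$. Let $Y^\circ$ and $M$ be as in Lemma 5(1). The attack $-\eta X$ gives
$$w+\varepsilon\ge w+\|D(Y^\circ)\|^2-2\langle D(Y^\circ),M\rangle.$$
Using the worst attack instead when $X=0$ gives
$$w+\varepsilon\ge w+(1-w)\mathbb E\xi^2-2\langle D(Y^\circ),M\rangle.$$
Adding the two and completing the square, we get $(1-w)\mathbb E\xi^2\le2\varepsilon+4\nu_N$.

*(ii) $1-\sqrt2\eta\le b\le1-\eta$.* Project $D$ onto the unit ball. This does not increase the loss at any $e_i$, and it reduces the loss at $0$ by $(\xi^2-1)_+$. Hence $(1-w)\mathbb E(\xi-1)_+^2\le\varepsilon$.

*(iii) $1-2\eta\le b<1-\sqrt2\eta$.* Consider the estimator $w\,e_{\arg\max_iy_i}$. An attack changes a difference of two coordinates by at most $\sqrt2r_s$. So $R\le w(1-w)+2\pi_N$, where
$$\pi_N=\mathbb P\Big(1+\frac{Z_1-\max_{i>1}Z_i}{\sqrt s}\le\sqrt2\,r_s\Big).$$
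For fixed $b$ in this range, $\pi_N\to0$, because $r_s\to\eta$. Lemma 5(2) gives $(1-w)\mathbb E(\xi-w)^2\le\varepsilon+2\pi_N+\zeta_N$.

*(iv) $b<1-2\eta$.* Output $e_{\arg\max_iy_i}$ if $\max_iy_i>(1+b)/2$, and output $0$ otherwise. Put $g=(1-b)/2-r_s$. If $g>0$, the probability that some attack causes an error is at most
$$e^{-sg^2/2}+Ne^{-s(b+g)^2/2}\le2e^{-sg^2/2}.$$
The loss is at most $2$, so in all cases $(1-w)\mathbb E\xi^2\le\varepsilon+4e^{-sg_+^2/2}$.

These four bounds define $\kappa_N$. The range $b\ge2$ contributes at most $CN^{-1/2}\log N$ to the integral. On $b\le1/2$ we have $g\ge1/5$ and $s\ge8\log N$, so this contribution also vanishes. On $1/2\le b\le2$ we have $ds/(1+s)\le2|db|/b$, and $\kappa_N$ is uniformly bounded and tends to zero for almost every $b$. Bounded convergence completes the proof. ∎

We now compare the sampler (1) with the Brownian motion that drives it. Put $\xi_0=|D_0|$ and
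$$\xi_i=\sup_{|\delta|\le r_{s_i}}|D_i(B_{s_i}/s_i+\delta)|,\qquad Q=\sum_{i<T}\frac{h_i}{1+s_i}\big(\xi_i-\bar\xi(s_i)\big)_+^2.$$
By Lemma 6, $\mathbb EQ\le C\mathcal E+o(1)$ on fine grids. Also,
$$\int_0^\infty\bar\xi(s)\frac{ds}s=2\log\frac{1-\eta}{1-\sqrt2\eta}+2w\log\frac{1-\sqrt2\eta}{1-2\eta}\le\frac{2\eta\,[\sqrt2-1+w(2-\sqrt2)]}{1-2\eta}<0.986\,\eta.$$
On fine grids it follows that $\sum_{i<l}h_i\bar\xi(s_i)\le0.99\,\eta s_l$ for every $l$.

Suppose $Q\le(\eta/100)^2$. By the Cauchy–Schwarz inequality, for every $l\ge1$,
$$\sum_{i<l}h_i\xi_i\le0.99\,\eta s_l+\sqrt{Q\,s_l(1+s_l)}\le\eta\sqrt{s_l(1+s_l)}=s_lr_{s_l}.$$
It follows by induction that $|\Theta_l-B_{s_l}|\le s_lr_{s_l}$. Indeed, if this holds at all earlier steps, then each earlier denoiser value has norm at most $\xi_i$, and (1) gives the bound at step $l$.

The output is therefore within $r_{s_T}\le1/25$ of $B_{s_T}/s_T$. The latter has a coordinate above $0.4$ with probability at most $Ne^{-0.08/\sigma^2}\le N^{-1}$. By Markov's inequality,
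$$p(\Omega)\le10^4\,\mathbb EQ/\eta^2+N^{-1}\le C\mathcal E/\eta^2+o(1).$$
The same Gaussian tail bound gives $q_\sigma(\Omega)=1/10+o(1)$. ∎

### B.3 Proof of Proposition 3

Fix $0<\eta\le w\le1/20$, and let $N\to\infty$. Put
$$J=\lfloor1/(6\eta)\rfloor,\qquad a_j=1/2+3j\eta\quad(1\le j\le J),\qquad\sigma^{-2}=128\log N.$$
Let $X$ have $J$ independent blocks, where block $j$ is $a_j$ times a sample from $q^{N,w}$. As before, $b=\sqrt{2\log N/s}$, so sampling ends at $b=1/8$.

The model is $D=0$ when $b>1$. When $b\le1$, it acts coordinatewise. On block $j$, it is $0$ below $b+(1+w)\eta$, equals $a_j$ above $b+(1+2w)\eta$, and is linear in between.

**Training error.** For large $N$ and $b\le1$, we have $r_s\le(1+w/2)\eta$. The expected number of zero coordinates of $X$ at which an attack can produce a nonzero output is then at most $JN^{-w\eta}$. So the loss is at most $2J$, and for each fixed $b$,
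$$\limsup_N\mathcal L\le\sum_jwa_j^2\,\mathbf 1\{a_j-b\le(2+2w)\eta\}.$$

Attacking only block $j$ in Lemma 1 gives $R\ge R^j+\sum_{i\ne j}\operatorname{mmse}^i$. After rescaling, Lemma 5(1) with $\eta=0$ shows that $\operatorname{mmse}^i\to wa_i^2$ when $a_i<b$. Lemma 5(2) shows that $\liminf R^j\ge w(1-w)a_j^2$ when $a_j-b<2\eta$.

At most one $j$ has $0\le a_j-b\le(2+2w)\eta$. Hence the limiting excess loss is at most $w^2$, unless $a_j-b\in[2\eta,(2+2w)\eta]$ for some $j$. In that case it is at most $w$, and such $b$ form a set of measure at most $w/3$. Integrating in $s=2\log N/b^2$, the reverse Fatou lemma gives
$$\mathcal E\le Cw^2\log N$$
for large $N$ and fine grids.

**Output error.** A coordinate of $\Theta$ equals its driving Brownian motion unless that motion crosses the barrier
$$\beta(s)=s(b+\eta)=\sqrt{2s\log N}+\eta s,\qquad 2\log N\le s\le128\log N.$$
The probability of a crossing during $[s,s+1]$ is at most $e^{-\beta(s)^2/(2s+2)}\le CN^{-1-2\eta}$. Take a union bound over $O(\log N)$ intervals and $N$ coordinates. For large $N$, a given output block has a coordinate above $1/4$ with probability at most $N^{-\eta}$.

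Under $q_\sigma$, the same event has probability at least $w/2$. Both laws are products over blocks, so data processing gives
$$D_{KL}(q_\sigma\|p)\ge J\Big(\frac{w\eta}2\log N-\log2\Big)\ge cw\log N.$$

**Parameters.** For large $N$, the entropy bound gives $k\le3wJ\log N$. Evaluating the mmse at $b=2$ gives $k\ge cwJ\log N$. Since $\rho^2=128\eta^2\log N$, on fine grids we have
$$(\rho k)^{2/3}\le Cw^{2/3}\log N,\qquad \mathcal E+h\operatorname{Var}X+\rho^2\le Cw^2\log N,\qquad k/\rho^2\ge cw/\eta^3.$$
Taking $w$ to be a small universal multiple of $\gamma$, and $\eta$ as small as desired, proves the proposition. ∎
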